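# Majority Requires More Than 2.5n Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 1977, Stockmeyer proved that a circuit over the full binary basis computing the majority of $n$ bits has at least $2.5n-O(1)$ gates. This bound has recently been surpassed for counting modulo 3, but to our knowledge it has remained the record for majority. We prove that majority requires $2.52n-o(n)$ gates. This holds even for circuits that may err on all inputs whose weight is within $o(n)$ of $n/2$. In particular, majority is strictly harder than counting modulo 4. By the same method, a circuit with $o(n)$ outputs that approximates the sum of $n$ bits within an additive error $o(n)$ has at least $3n-o(n)$ gates.

## 1 Circuits for Symmetric Functions

### 1.1 Known Bounds

A *circuit* is an acyclic network of gates, each applying an arbitrary binary Boolean operation. By $\operatorname{size}(f)$ we denote the least number of gates in a circuit computing $f$. For $x\in\{0,1\}^n$, let $|x|=x_1+\dots+x_n$. The function $\mathrm{SUM}_n$ outputs $|x|$ in binary, and
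$$\mathrm{THR}_n^k(x)=[\,|x|\ge k\,],\qquad \mathrm{MAJ}_n=\mathrm{THR}_n^{\lceil n/2\rceil}.$$

Every symmetric function has a circuit of size $4.5n+o(n)$ [4]. Stockmeyer [9] proved a lower bound $2.5n-O(1)$ for a wide class of symmetric functions, including majority. He also showed that it is tight for counting modulo 4.

Kulikov, Pechenev, and Slezkin [7] used SAT-solvers to find smaller circuits for sum, threshold, and modular functions. They noted that no lower bound above Stockmeyer's was known for any symmetric function. Chukhin, Golovnev, Kojevnikov, and Kulikov [2] have since proved that the circuits of size $3n-O(1)$ from [7] for counting modulo 3 are optimal. This implies $\operatorname{size}(\mathrm{SUM}_n)\ge 3n-o(n)$, but it gives no new bound for thresholds. For them, the best known bound is still Stockmeyer's (see the survey [8]):
$$\operatorname{size}(\mathrm{THR}_n^k)\ge 2n+k-O(1)\quad\text{for } 2\le k\le n/2 .$$

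The extra difficulty is easy to see. Gate elimination assigns to a variable the value that kills more gates. A modular function survives any such assignments. Majority becomes constant once more than half of its inputs receive the same value. If the values are balanced instead, a variable may kill only $2.5$ gates on average.

### 1.2 New Results

- We prove that
$$\operatorname{size}(\mathrm{MAJ}_n)\ge 2.52n-o(n).$$
More precisely, for fixed $\varepsilon>0$ and large $n$, a circuit of size $(2.52-\varepsilon)n$ cannot even separate inputs of weight at most $n/2-\varepsilon n/3000$ from inputs of weight at least $n/2+\varepsilon n/3000$ (Theorem 2).
- It follows that $\operatorname{size}(\mathrm{THR}_n^k)\ge 2n+1.04k-o(k)$ for $2\le k\le n/2$ (Corollary 1).
- Every circuit with $s$ gates and $m$ outputs takes the same value on two inputs whose weights differ by at least $(3n-s-5m)/400$ (Theorem 1). For exact counting, this recovers the bound $3n-o(n)$ that follows from [2]. The new part is that it holds for approximate counting, which does not determine the residue modulo 3.

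The proofs have two steps.

1. We view a circuit as a system of constraints and restrict it until its outputs are constant. A potential function ensures that, if the circuit was small, $|x|$ still depends on many independent bits.
2. From these bits we obtain two inputs of very different weights.

For majority, every restriction that can move the mean of $|x|$ is chosen by a fair coin. The two inputs then lie on opposite sides of $n/2$.

### 1.3 Related Work

Affine substitutions in gate elimination are due to Demenkov and Kulikov [5]. Treating XOR gates as linear equations follows the cyclic circuits of Find et al. [6].

The closest work is [2]. From it we take the idea of a potential that is linear in the dimension and in the number of terms of the sum. We also take from it the idea of averaging the cancellations of terms over the two halves of a substitution.

Substituting a complementary pair goes back to Stockmeyer [9], and counting inputs of out-degree one goes back to Zwick [10]. Balanced restrictions that kill $2.5$ gates per variable appear in the work of Chen and Kabanets [1]. Lemma 6 is a simple case of an argument of Crowston et al. [3].

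## 2 Method: Circuits as Systems of Constraints

### 2.1 Manipulating Systems

A *system* consists of Boolean variables, called *nodes*, and *constraints* of three kinds:

- an *equation* is an affine equation over $\mathbb F_2$ in at most three nodes;
- a *product* is a condition $m=((u\oplus\alpha)\wedge(v\oplus\beta))\oplus\gamma$, with *inputs* $u,v$, *output* $m$, and constants $\alpha,\beta,\gamma$;
- a *mark* designates one node, possibly negated, as an output of the circuit, and imposes no condition.

The equations are always linearly independent. The *degree* of a node is the number of constraints containing it. A node of degree one is a *leaf*, and a node of degree zero is *isolated*.

A system also has a *score*
$$W=w_0+\sum_t w_t\,(2t-1).$$
Here $t$ ranges over some of the nodes, called *terms*, and the coefficients $w_t$ are nonzero integers.

Let $V$ be the space of affine functions on the solution set of the equations, taken modulo constants. We regard nodes as vectors of $V$. Thus $x+y=u$ means that the equations force $x\oplus y\oplus u$ to be constant. Let $T\subseteq V$ be the span of the terms, let $d=\dim T$, and let $N$ be the number of terms.

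A circuit $C$ gives a system with one constraint per gate and one mark per output. Its terms are $x_1,\dots,x_n$, and $W=2|x|-n$. We maintain two invariants, both true at the start.

**(I1)** The products are ordered. If the $i$-th product has inputs $u_i,v_i$ and output $m_i$, then $m_i\notin L_i$, where $L_i$ is spanned by $T$, by $u_j,v_j$ for $j\le i$, and by $m_j$ for $j<i$.

**(I2)** For every solution of the system there is an input $x$ such that $2|x|-n=W$ and $C(x)$ is given by the marks. When a marked node becomes constant, we remove the mark and remember the constant.

To *reduce* a system, apply the following rules for as long as possible. Unless stated otherwise, equations with fewer than three nodes are eliminated first.

- **Rule A.** Suppose the equations imply that a node $g$ is constant, or equals another node up to negation. In the second case, let $g$ be a leaf if one of the two nodes is. This relation is a sum of equations. Delete one of the summands that contains $g$, substitute for $g$ everywhere, and collect like terms in $W$.
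- **Rule B.** If a product has a constant input or two identical inputs, rewrite it as an equation in at most two nodes.
- **Rule C.** If a leaf is not a term, and it lies in an equation or is the output of a product, delete it together with its constraint.
- **Rule D.** Suppose no other rule applies. Let $g$ be an input of the $i$-th product outside $T+\langle m_1,\dots,m_{i-1}\rangle$, with $i$ minimal. If there is none, let $g$ be any node outside $T+\langle m_1,m_2,\dots\rangle$. If $g$ exists, add the equation $g=0$.

A constraint *dies* if it is absent from the reduced system.

**Lemma 1.** *The rules preserve the invariants and terminate. The reduced system has the following properties.*

- *(a) Its nodes are distinct nonzero vectors. Every equation and every product contains three distinct nodes.*
- *(b) $V=T\oplus\langle m_1\rangle\oplus\langle m_2\rangle\oplus\cdots$, and $u_i,v_i\in T+\langle m_1,\dots,m_{i-1}\rangle$.*
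- *(c) Every non-term has degree at least two. Every non-term in $T$ lies in an equation.*

*Moreover:*

- *(d) Apart from collecting like terms and constant terms, reduction changes neither the coefficients of the terms nor the linear dependencies among them.*
- *(e) A constraint containing a leaf either dies or still contains a leaf.*

*Proof.* Rules A and B give equivalent systems, Rule C deletes a node determined by the deleted constraint, and Rule D only removes solutions. This gives (I2). Rules A and C create no dependencies among the remaining nodes.

Rule B, applied to the $i$-th product, passes to the quotient of $V$ by a vector $e\in m_i+L_i$. For $j>i$ we have $e\in L_j$. For $j<i$ we have $L_j+\langle m_j\rangle\subseteq L_i$, whereas $e\notin L_i$. In both cases $m_j\notin L_j+\langle e\rangle$, so (I1) is preserved.

Rule D passes to the quotient by $g$. If $g$ is an input of the $i$-th product, then $g\in L_j$ for $j\ge i$. For all remaining $j$, the space $L_j+\langle m_j\rangle$ equals $T+\langle m_1,\dots,m_j\rangle$ and does not contain $g$. Again (I1) is preserved. The vectors $e$ and $g$ lie outside $T$, so the equations stay independent and (d) holds.

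Rules A and C remove a node, Rule B removes a product, and Rule D is followed by Rule A. So the process terminates. Then (a) holds because A and B do not apply, and (b) holds by (I1) because D does not apply. By (b), a node that is neither a term nor the output of a product lies in an equation. Together with Rule C, this gives (c).

Finally, Rule A raises the degree of a node only when it merges two nodes neither of which is a leaf. This gives (e). ∎

By (a), a constraint dies whenever one of its nodes becomes constant or two of its nodes are merged. By (b), both inputs of the first product lie in $T$, and every assignment to a basis of $T$ extends to a solution.

### 2.2 Fixing a Node

To *fix* a node $\ell\in T$ of a reduced system, add an equation $\ell=b$ and reduce. This preserves the invariants. To *toss* $\ell$ is to fix it to a uniformly random bit. A product with input $\ell$ is *blocked* if the corresponding factor becomes zero.

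A *pair* of $\ell$ is a set of two terms $\{x,y\}$ with $x+y=\ell$. Different pairs of $\ell$ are disjoint. If the system contains an equation on $\ell,x,y$, we call it a *pair equation* of $\ell$.

When $\ell$ is fixed, the terms of each pair merge, with coefficient $w_x\pm w_y$. If this coefficient is zero, the pair *cancels*. Each pair cancels for at most one value of $\ell$.

Let $p$ be the number of pairs of $\ell$, and let $c$ be the number of those that cancel. Let $\tau=1$ if $\ell$ is a term and $\tau=0$ otherwise. By Lemma 1(d), the new system has
$$N'=N-\tau-p-c,\qquad d'\ge d-1-c.\tag{1}$$

**Lemma 2.** *Suppose $\ell\in T$ lies in $e$ constraints that are not its pair equations. Then fixing $\ell$ kills at least $e+p$ constraints. If it blocks a product, it kills at least $e+p+1$.*

*Proof.* First apply Rule A only. Every two nodes with sum $\ell$ merge, and each merge deletes an equation. There is one merge for each pair, and one for each other equation containing $\ell$. All products and marks containing $\ell$ die too. This gives $e+p$.

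Suppose a product is blocked. Rewrite all products with input $\ell$ by Rule B. Let $m^*$ be the last of their outputs that becomes constant. By Lemma 1(c), $m^*$ lay in a second constraint.

If that constraint is an equation on $\ell,m^*,r$, put $g=r$. Since $r\notin T$, it lies in yet another constraint $E$. Otherwise put $g=m^*$ and let $E$ be its second constraint. In both cases $g$ becomes constant.

We claim that $E$ does not contain $\ell$. By construction it is not an equation containing $\ell$. If it were a product with input $\ell$, then $g$ would be its other input, because $m^*+\ell$ is not an output by Lemma 1(b). This product would come later than that of $m^*$ and would have a constant output, contrary to the choice of $m^*$.

If $E$ is a product or a mark, it is one more dying constraint. If $E$ is an equation, its three nodes are still distinct after the merges of the first paragraph. So after those merges $g$ still lies in some equation, and that equation dies. ∎

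**Lemma 3.** *Let the first product $M$ have inputs $u,v$ that are not terms, and let $u$ have a pair equation on $u,x,y$. Fix $u$ and $x$ simultaneously so that $M$ is blocked. Then at least $\deg x+\deg y+\deg u-1$ constraints die, each of which contains $x$, $y$, $u$, or a node outside $T$.*

*Proof.* Start with $Z=\{x,y\}$ and extend it for as long as possible in the following ways:

- add the third node of an equation having two nodes in $Z$;
- add the output of a product having both inputs in $Z$;
- add the output of $M$ once $u\in Z$.

Call the constraint responsible for an addition *used*. There are $|Z|-2$ used constraints, and all nodes of $Z$ become constant.

By Lemma 1(b), the nodes $x,y$ and the outputs of products are linearly independent. Hence an output can enter $Z$ only through its own product, and $Z\cap T=\{x,y,u\}$. For the same reason, every linear relation on $Z$ is a sum of used equations. As the equations are independent, an unused constraint contains at most one node of $Z$.

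A used constraint contains three nodes of $Z$, except for $M$, which contains two. So the number of constraints meeting $Z$ is
$$\sum_{z\in Z}\deg z-2(|Z|-2)+1.$$
All nodes of $Z\setminus\{x,y,u\}$ are non-terms and have degree at least two. The bound follows. ∎

### 2.3 The Potential

A constraint is *cheap* if it contains a leaf. A cheap constraint has price $h'$ and any other has price $h$. Let $P$ be the total price and let $I$ be the number of isolated terms. The *potential* of a reduced system is
$$\Pi=\lambda d-\eta N+\kappa I-P .$$
We use two sets of parameters.

| | $\lambda$ | $\eta$ | $\kappa$ | $h$ | $h'$ |
|---|---|---|---|---|---|
| sum | 4 | 1 | 10 | 1 | 1 |
| majority | 97 | 34 | 300 | 25 | 24 |

The *gain* of an operation is the increase of $\Pi$. We never fix an isolated term, and it belongs to no pair, so $I$ never decreases. By Lemma 1(e), the price of a surviving constraint does not increase. Thus, if fixing a node kills constraints of total price $D$, then (1) gives
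$$\text{gain}\ \ge\ D-\lambda+\eta(\tau+p)-(\lambda-\eta)c.\tag{2}$$
For a toss, $\mathbb E\,c\le p/2$, and $D\ge h'p$ by Lemma 2. So with either set of parameters the expected gain of a toss is at least $-\lambda+\eta\tau$.

A *move* is a bounded sequence of operations that has nonnegative expected gain and decreases $d$ or the number of constraints. We will show that a move exists whenever the system has a product. From now on, $M$ is the first product, $u,v$ are its inputs, and $m$ is its output.

If $u$ and $v$ are not leaves, we also allow tossing $u+v$. When this vector is not a node, we first add it as a node with one new equation, at a price of at most $h$. The first count in Lemma 2 and the bound on a toss still apply.

A system is *fragile* if some toss creates a new isolated term with probability at least $1/2$. This toss has expected gain at least $\kappa/2-\lambda-h$, which is $0$ for the first set of parameters and $28$ for the second. So a fragile system has a move.

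**Lemma 4.** *A system is fragile if it has a product with one input a leaf and the other in $T$. It is also fragile if some constraint contains two leaves.*

*Proof.* All leaves are terms. In the first case, toss the other input. The leaf lies in no equation, so it belongs to no pair. It becomes isolated when the product is blocked.

This also covers a product with two leaves. If an equation contains two leaves, toss its third node. For at least one value the leaves do not cancel, and they merge into an isolated term. ∎

An input of $M$ is *thin* if it is a non-term of degree two, it has exactly one pair, its second constraint is the equation of that pair, and the pair cancels at the value that blocks $M$.

**Lemma 5.** *Suppose the system is not fragile.*

- *(a) If $u$ has degree two and $v$ is a non-term of degree two, then blocking $M$ by fixing $u$ kills at least four constraints.*
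- *(b) If $u$ and $v$ are both thin, then there is a move whose only effect on the score is to delete two terms.*

*Proof.* Let $E_u$ and $E_v$ be the second constraints of $u$ and $v$. By Lemma 1(c), $E_v$ is an equation.

(a) Suppose first that $E_u=E_v$. Then every linear relation containing $v$ contains $u$. Since $v\in T$, the node $u$ is a term. For one value of $u+v$ the factors of $M$ are complementary, and $u$ becomes isolated. It does not cancel, because $v$ is not a term. So the system is fragile, a contradiction.

Thus $E_u\ne E_v$. Blocking $M$ kills $M$ and $E_u$. It also makes $v$ a leaf, and we delete $E_v$ at once by Rule C. The proof of Lemma 2 gives a dying constraint $E$ that avoids $u$ and contains $m^*$ or $m^*+u$. We are done unless $E=E_v$.

In that case, write the relation expressing $v$ through terms as a sum of equations. This sum includes $E_v$. The nodes equal to $m^*$ or $m^*+u$ occur in it an even number of times in total. An equation containing $u$ has none or both of them, and $E_v$ has exactly one. So another equation avoids $u$ and contains one of them. It is the fourth dying constraint.

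(b) Let $\{x,y\}$ be the pair of $u$. If $x$ were a leaf, then blocking $M$ by $v$ and applying Rule C to $u$ would isolate $x$. So $\deg x\ge2$, and similarly $\deg y\ge 2$.

Suppose the pair of $v$ is $\{x',y\}$ and $\deg y=2$. No relation among terms uses $E_u$ or $E_v$, so $y$ is independent of the other terms. In particular, $y$ is in no pair of $u+v=x+x'$. Fix $u+v$ so that the factors of $M$ are complementary. Then $E_u$ and $E_v$ become the same relation, so at most one of them remains, and Rule C deletes it. This isolates $y$, a contradiction. Hence a term shared by the two pairs has degree at least three.

Now block $M$ by fixing $u$, so that $x$ and $y$ cancel. If $x$ stays in the span of the remaining terms, the gain is at least $3h'-\lambda+2\eta\ge0$ by Lemma 2.

Otherwise fix $x$ as well, which does not affect the remaining terms. Then $d$ and $N$ both drop by two. If the pairs share a term, Lemma 3 gives six dying constraints. If not, it gives five, none of which is $E_v$, and Rule C deletes $E_v$ as in (a). The gain is at least $6h'-2(\lambda-\eta)\ge 0$. ∎

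### 2.4 Finding Distant Inputs

**Lemma 6.** *A reduced system with $N\ge1$ has a solution with $W\ge w_0+d^2/(2N)$ and a solution with $W\le w_0-d^2/(2N)$.*

*Proof.* Choose $d$ terms forming a basis of $T$. Each other term is a sum of at least two basis terms; join two of its summands by an edge. The resulting graph has $d$ vertices and at most $N-d$ edges. By Turán's theorem it has an independent set $J$ of size at least $d^2/(2N-d)$.

Assign the terms in $J$ so that each contributes positively to $W$, and assign the other basis terms at random. Every term outside $J$ is then a uniform bit, so $\mathbb E\,W\ge w_0+|J|$. The second solution is obtained symmetrically. ∎

## 3 New Lower Bounds

For an input of $M$, let $a$ be the number of constraints containing it other than $M$ and its pair equations. In this section, $c$ is the number of its pairs that cancel at the value blocking $M$. At most $p-c$ pairs cancel at the other value.

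By Lemma 2, the blocking value kills $M$ and at least $a+p+1$ other constraints. The other value kills $M$ and at least $a+p$ others. If the system is not fragile, then neither input of $M$ is a leaf, so $a+p\ge1$ and $M$ is not cheap.

### 3.1 Sum Function

Here we are free to choose the value of every node that we fix.

**Theorem 1.** *Let $C$ be a circuit with $n$ inputs, $s$ gates, and $m$ outputs. There are inputs $x,y$ with $C(x)=C(y)$ and*
$$|y|-|x|\ \ge\ \frac{3n-s-5m}{400}.$$

*Proof.* Use the first set of parameters. We show that a non-fragile system with a product has a move.

By (2), fixing an input of $M$ to the blocking value or to the other value has gain at least
$$a+\tau+2p-2-3c\qquad\text{or}\qquad a+\tau-p-3+3c,$$
respectively. These integers sum to $2(a+\tau)+p-5$, so one of them is nonnegative if $2(a+\tau)+p\ge4$. One of them is also nonnegative in each of the following cases:

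- $a+\tau=p=1$;
- $a+\tau=0$ and $p=3$;
- $a+\tau=0$, $p\in\{1,2\}$, and $c\ne1$.

So we may assume that each input of $M$ is a non-term of one of three types:

1. $a=1$ and $p=0$;
2. $a=0$ and $p=c=1$, that is, thin;
3. $a=0$, $p=2$, and $c=1$.

Suppose $u$ has type 3. If one of its pairs has no pair equation, add that equation. It is a sum of old equations, not all of which contain $u$. Delete one summand that does not contain $u$. If this creates a leaf that is not a term, then reduction kills a constraint, which is a move.

Otherwise the system is still reduced and $\deg u=3$. We may again assume that it is not fragile. Block $M$ by fixing $u$, and let $\{x,y\}$ be the pair that cancels. Then $N$ drops by three.

If $x$ stays in the span of the remaining terms, the gain is positive. If not, fix $x$ too, so that $4d-N$ drops by five. By Lemma 4, $\deg x+\deg y\ge3$, so Lemma 3 gives five dying constraints. This is a move.

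If neither input has type 3, both have degree two. If one has type 1, then Lemma 5(a) gives a move by blocking $M$ with that input. If both are thin, Lemma 5(b) gives a move.

Initially $\Pi\ge 3n-s-m$. Make moves until no product remains. Then $V=T$, and we toss the marked nodes until all outputs are constant. This takes at most $m$ tosses, each losing at most $4$ in expectation. So some run ends with $\Pi\ge\Delta$, where $\Delta=3n-s-5m$.

We may assume $\Delta>0$. Since $I\le d$, we have $14d-N\ge\Delta$. Hence $d\ge\Delta/14$ and $N\le14d$, so $d^2/(2N)\ge\Delta/392$. Lemma 6 and (I2) give the two inputs. ∎

### 3.2 Threshold Function

**Theorem 2.** *For every $\varepsilon>0$ and all sufficiently large $n$, every single-output circuit $C$ of size at most $(2.52-\varepsilon)n$ has inputs $x,y$ with $C(x)=C(y)$ and*
$$|x|\le \frac n2-\frac{\varepsilon n}{3000},\qquad |y|\ge \frac n2+\frac{\varepsilon n}{3000}.$$
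*In particular, $\operatorname{size}(\mathrm{MAJ}_n)\ge2.52n-o(n)$.*

We use the second set of parameters, for which (2) reads
$$\text{gain}\ \ge\ D-97+34(\tau+p)-63c.\tag{3}$$
A move is *fair* if every step of it that is not a toss leaves $w_0$ unchanged and merges only terms whose coefficients have not changed since the move began. Tosses and the move of Lemma 5(b) meet this condition. So does fixing a non-term as the first step.

We begin with the case in which a toss may kill only $2.5$ constraints on average. This case is the reason why cheap constraints have a lower price.

**Lemma 7.** *Suppose the system is not fragile and the inputs of $M$ are terms $x,y$ of degree two that have no pairs. Then there is a fair move.*

*Proof.* Let $E_x$ and $E_y$ be the second constraints of $x$ and $y$. A toss of $x$ has a *blocked* branch, in which $m$ becomes constant, and an *open* branch, in which $m$ merges with $y$. In both, the other terms keep their coefficients and $97d-34N$ drops by $63$.

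Both branches kill $M$ and $E_x$, and the blocked branch kills a third constraint. So $P$ drops by at least $25+24+12=61$ in expectation. We need two more units.

It is enough that one branch kills an extra constraint or isolates a term. It is also enough that one branch can be continued fairly with expected gain at least $9$. By (3), such a continuation exists in any of the following situations:

- the system is fragile;
- it has a term of degree at least three, which we toss;
- it has a non-term in $T$ of degree at least three with exactly one pair, which we fix so that the pair does not cancel.

So assume that none of this happens in either branch, whether we toss $x$ or $y$. In particular, the only merges are those caused directly by the two or three dying constraints.

**The constraints of $m$.** The constraint $E_y$ does not contain $m$. Otherwise it would differ from $E_x$ and would die in the open branch of $x$. Similarly, $E_x$ does not contain $m$. Hence $m$ lies in exactly one constraint $E_m$ besides $M$, and $E_m$ contains neither $x$ nor $y$.

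**In the blocked branch of $x$, the term $y$ becomes a leaf.** This is clear if $E_x\ne E_y$.

Suppose $E_x=E_y$ is a product. If it is blocked together with $M$, then $y$ becomes isolated. If not, it is blocked in the open branch, and Lemma 2 gives an extra dying constraint. Both outcomes are excluded.

Suppose $E_x=E_y$ is an equation on $x,y,r$. Then $r$ is not a term, as $x$ has no pairs. In the open branch $y$, $r$, and $m$ merge. So $r$ does not lie in $E_m$, since $E_m$ would die. Also $\deg r=2$, since otherwise the merged term would have degree at least three. Hence in the blocked branch $y$ merges with $r$ into a leaf.

**The prices.** Let $F$ be the constraint containing the new leaf $y$. It was not cheap, since otherwise it would now contain two leaves and Lemma 4 would apply. So its price drops by one.

If $E_x\ne E_y$, the same argument for a toss of $y$ shows that $E_x$ is not cheap. If $E_x=E_y$, all its nodes have degree two, so again it is not cheap. Therefore, if $E_m$ is not cheap, the expected drop of $P$ is at least
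$$25+25+\tfrac12(25+1)=63,$$
and the toss of $x$ is a move.

**The case of a cheap $E_m$.** Let $z$ be a leaf in $E_m$. If $E_m$ is a product, then in the open branch its inputs are $y$ and $z$, and the system is fragile. So $E_m$ is an equation on $m,z,R$ for some node $R\notin T$. Since $m$ lies in no other equation, $z$ is independent of the other terms.

Suppose $\deg R\ge3$, and consider the open branch of $x$. There $R=y+z$ is a non-term whose only pair is $\{y,z\}$. If $R$ does not lie in $E_x$, its degree is unchanged. If it does, then $E_x$ is an equation or a product that is not blocked. So $R$ merges with a non-term of degree at least two, and its degree does not decrease. In both cases we have one of the excluded continuations.

So $\deg R=2$. The node $R$ does not lie in both $E_x$ and $E_y$, because if these coincide then all their nodes are in $T$. By symmetry, assume that it does not lie in $E_x$.

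In the blocked branch of $x$, the term $z$ merges with $R$ and becomes a leaf of the second constraint $F'$ of $R$. If $F'=F$ or $F'$ was cheap, the new system is fragile. So the price of $F'$ drops by one too. The expected drop of $P$ is at least $25+25+\frac12(24+2)=63$. ∎

**Lemma 8.** *Every reduced system with a product has a fair move.*

*Proof.* We may assume that the system is not fragile. Consider an input of $M$.

If it is a term, then by (3) its toss has expected gain at least
$$25+24(a+p)+12-63+34p-\tfrac{63}{2}p=24a+\tfrac{53}{2}p-26 .$$
This is nonnegative unless $a=1$ and $p=0$.

If it is not a term, we may choose its value. The blocking value and the other value have gains at least
$$24a+58p-48-63c\qquad\text{and}\qquad 24a+58p-72-63(p-c).$$
For $p\ge3$ their sum is positive. For $p=2$, the first is positive if $c\le1$ and the second is positive if $c=2$. For $p=1$, the first is positive if $c=0$ and the second is positive if $c=1$ and $a\ge1$. For $p=0$, the first is nonnegative if $a\ge2$.

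So we may assume that each input of $M$ has degree two and either has no pairs or is thin. If both are terms, apply Lemma 7. If both are thin, apply Lemma 5(b).

Otherwise, name the inputs so that $u$ has no pairs and $v$ is not a term. By Lemma 5(a), blocking $M$ by $u$ kills constraints of total price at least $25+3\cdot24=97$. If $u$ is not a term, this is a fair move. If $u$ is a term, its toss has expected gain at least $\frac12(97+49)-63>0$. ∎

*Proof of Theorem 2.* Let $B=10/\varepsilon$. Start with the reduced system of $C$, for which
$$\Pi\ge 63n-25\big((2.52-\varepsilon)n+1\big)=25\varepsilon n-25.$$
While a product remains, repeat the following step. If some non-isolated term has $|w_t|>B$, toss it. Otherwise make a fair move, using Lemma 8. When no product remains, toss the marked node if the output is not yet constant. The length of this process is bounded.

**The potential stays large.** The sum $\sum_t|w_t|$ starts at $n$ and never increases. So there are at most $n/B$ tosses of terms with $|w_t|>B$ outside moves, and each loses at most $63$ in expectation. The last toss loses at most $97$ in expectation. For large $n$, the final system therefore has
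$$\mathbb E\,\Pi\ \ge\ 25\varepsilon n-6.3\varepsilon n-122\ \ge\ 18\varepsilon n .$$
Since $\Pi\le397d-34N\le397n$, we have $\Pi\ge9\varepsilon n$ with probability at least $9\varepsilon/397$.

**The score stays centered.** Let $Q=w_0^2+\sum_tw_t^2$, which starts at $n$. A toss preserves $Q$ in expectation, because every cross term created by a merge, including a merge with $w_0$, has opposite signs in the two branches.

Every other step leaves $w_0$ unchanged and increases $Q$ by at most $2B^2$ per merged pair. At most $n$ pairs are merged in the whole process. So at the end
$$\mathbb E\,w_0^2\le\mathbb E\,Q\le(1+2B^2)n .$$
By Markov's inequality, $|w_0|\le n^{2/3}$ with probability $1-o(1)$.

Take a run in which both events occur. Then $d\ge9\varepsilon n/397$ and $N\le12d$, so $d^2/(2N)\ge\varepsilon n/1059$. For large $n$, Lemma 6 gives a solution with $W\ge\varepsilon n/1500$ and a solution with $W\le-\varepsilon n/1500$. The output is constant, so (I2) gives the required inputs. ∎

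**Corollary 1.** *For $2\le k\le n/2$, we have $\operatorname{size}(\mathrm{THR}_n^k)\ge2n+1.04k-o(k)$, where the last term depends on $k$ only.*

*Proof.* Let $n>2k$. Assigning constants to any two variables of $\mathrm{THR}_n^k$ gives three different functions. So in an optimal circuit, one of the two variables feeding the first gate feeds another gate too. Setting this variable to $0$ removes two gates and leaves a circuit for $\mathrm{THR}_{n-1}^k$. Hence
$$\operatorname{size}(\mathrm{THR}_n^k)\ge2(n-2k)+\operatorname{size}(\mathrm{MAJ}_{2k}),$$
and Theorem 2 applies. ∎

## 4 Further Directions

The improvement for majority is small, and the constant $2.52$ has not been optimized. We do not obtain $3n$ for majority, and the upper bound $4.5n+o(n)$ is not improved here.

Theorem 1 shows that single-output circuits of size $(3-\varepsilon)n$ confuse inputs of very different weights. A bound $3n-o(n)$ for majority would follow if these weights could be placed on opposite sides of $n/2$. It also remains open whether $\mathrm{SUM}_n$ requires $(3+\varepsilon)n$ gates for some $\varepsilon>0$.

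## References

1. R. Chen and V. Kabanets. Correlation bounds and #SAT algorithms for small linear-size circuits. *Theoretical Computer Science* 654, 2016.
2. N. Chukhin, A. Golovnev, A. Kojevnikov, and A. S. Kulikov. The exact circuit complexity of counting modulo 3. arXiv:2612.45030.
3. R. Crowston, G. Gutin, M. Jones, E. J. Kim, and I. Z. Ruzsa. Systems of linear equations over $\mathbb F_2$ and problems parameterized above average. *SWAT 2010*.
4. E. Demenkov, A. Kojevnikov, A. S. Kulikov, and G. Yaroslavtsev. New upper bounds on the Boolean circuit complexity of symmetric functions. *Information Processing Letters* 110(7):264–267, 2010.
5. E. Demenkov and A. S. Kulikov. An elementary proof of a $3n-o(n)$ lower bound on the circuit complexity of affine dispersers. *MFCS 2011*.
6. M. G. Find, A. Golovnev, E. A. Hirsch, and A. S. Kulikov. A better-than-$3n$ lower bound for the circuit complexity of an explicit function. *FOCS 2016*, 89–98.
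7. A. S. Kulikov, D. Pechenev, and N. Slezkin. SAT-based circuit local improvement. *MFCS 2022*; arXiv:2102.12579.
8. I. S. Sergeev. Complexity of basic Boolean operators for digital circuit design. arXiv:2603.24319.
9. L. J. Stockmeyer. On the combinational complexity of certain symmetric Boolean functions. *Mathematical Systems Theory* 10:323–336, 1977.
10. U. Zwick. A $4n$ lower bound on the combinational complexity of certain symmetric Boolean functions over the basis of unate dyadic Boolean functions. *SIAM Journal on Computing* 20(3):499–505, 1991.
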